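# Structured Perturbations and the Worst-Case Conditioning of Least Squares Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Independent Gaussian errors in all entries make any matrix polynomially well conditioned with high probability. We determine how much of this effect survives when the errors are structured and the true matrix is an arbitrary matrix of norm at most one. For structures spanned by rank-one matrices, with independent parameters of bounded density and variance, the worst-case smallest singular value is characterized by a diagonal scaling problem, up to a polynomial change in the noise level. For $m\times n$ Toeplitz or Hankel errors of level $\delta\le1/m$, we solve this problem for all $m\ge n$, up to absolute constants in the exponent. At $\delta=1/m$ the answer is $\exp(-\Theta(\sqrt{n\log n}))$ for square matrices and $\exp(-\Theta(\log^2n))$ for any fixed ratio $m/n>1$. The worst matrices resist every small Toeplitz perturbation, so least squares with bounded Toeplitz corrections inherits their ill-conditioning. In contrast, circulant plus diagonal noise, which has only $2n$ parameters, gives any such square matrix a smallest singular value of at least $(\delta/n)^{O(\log\log n)}$ with high probability.**

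***Index Terms*—Condition number, errors-in-variables, smoothed analysis, structured least squares, structured singular value, Toeplitz matrices.**

## I. Introduction

In deconvolution, equalization and system identification, an unknown vector $x_0$ is estimated from $y=A_0x_0+w$ while the $m\times n$ matrix $A_0$ is known only approximately. A common model for the observed matrix is
$$A=A_0+\sum_{i=1}^p\theta_iA_i, \tag{1}$$
where the $A_i$ describe a known structure and the $\theta_i$ are errors. The sensitivity of least squares type estimates is governed by the smallest singular value of $A$ and of nearby matrices of the same form.

Pilanci, Arikan and Pinar [1] proposed structured least squares with bounded data uncertainties (SLS-BDU), which minimizes the residual over a ball of structured corrections to $A$. Their argument for keeping the ball small is that the errors themselves regularize the problem. For white Toeplitz errors of variance $\sigma^2$,
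$$\mathbb E[A^TA]=A_0^TA_0+m\sigma^2I, \tag{2}$$
and from this identity they expect $\sigma_{\min}(A)\gg\sigma_{\min}(A_0)$ [1, (15) and Remark 2]. Their comparison with structured total least squares relies on that gap.

For unstructured Gaussian errors, such a gap is the basic theorem of smoothed analysis [2]. There is also an algebraic reason to expect it for Toeplitz errors: a Toeplitz matrix can send any nonzero vector to any prescribed vector [1, proof of Theorem 5.3]. To our knowledge, however, it has not been determined how much Toeplitz noise regularizes an arbitrary matrix.

In this paper we answer that question. We first show that, for structures spanned by rank-one matrices, the only obstruction to regularization is a diagonal scaling whose two Gram matrices have suitably matched eigenvalues. Such a scaling produces a matrix that no small perturbation repairs. If there is none, random noise repairs every matrix.

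We then solve the scaling problem for Toeplitz errors. At noise level $1/m$, polynomial conditioning is guaranteed for all $A_0$ of norm at most one exactly when $m\ge n^{1+\Omega(1)}$. For square matrices, the worst-case condition number is $\exp(\Theta(\sqrt{n\log n}))$. As in (1), the structure is imposed on the errors only, and the worst-case $A_0$ is not required to be Toeplitz.

Section II reviews earlier work. Section III states the main theorems, and Section IV illustrates them. Section V proves the general characterization, and Section VI treats the Toeplitz structure. Section VII gives three applications.

## II. Review of Existing Results

Throughout, $m\ge n\ge2$. We write $A^*$ for the conjugate transpose, $A^\dagger$ for the pseudoinverse, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The mean of a function over $[0,2\pi)$ is $\langle f\rangle$, and sets of frequencies are measured with total mass one. The letters $c,C$ denote positive absolute constants whose values may change.

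### A. Independent Errors in the Entries

Sankar, Spielman and Teng [2] proved that adding independent $N(0,\sigma^2)$ entries to any $n\times n$ matrix gives $\Pr(\sigma_{\min}\le t)\le Ct\sqrt n/\sigma$. They also observed that perturbing only the nonzero entries of a bidiagonal matrix can leave it exponentially ill conditioned. Our construction is a weighted version of this chain mechanism. Later work covers general entry distributions [3], variance profiles [4], [5], low-rank noise [6] and random sparse noise [7].

### B. Toeplitz Errors

Smallest singular values of purely random Toeplitz matrices, the case $A_0=0$, are studied in [8] and [9]. Rump [10] showed that the structured and unstructured distances to singularity coincide for a square matrix that is itself Toeplitz. The convolution of two unit vectors can be exponentially small [10], [11], so the surjectivity noted in [1] can be very badly conditioned. This last fact controls only the first-order effect of a perturbation. At an inverse polynomial noise level, all orders must be controlled.

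### C. Diagonal Scalings

Diagonal scalings were introduced by Doyle [12] to bound the structured singular value, and Megretski [13] showed that they lose at most a polynomial factor. Lemma 5.3 is a version of this fact, proved by Gaussian rounding in the manner of [14].

### D. Toeplitz Determinants

Let $\mathcal D_k(f)$ be the $k\times k$ Toeplitz determinant of a positive continuous function $f$, and let $I(\psi)=2\sum_{k\in\mathbb Z}|k||\hat\psi_k|^2$. We use four classical facts.

- **(F1)** $\log\mathcal D_k(f)\ge k\langle\log f\rangle$ [15].
- **(F2)** If $f=e^{2\psi}$ is a positive trigonometric polynomial of degree less than $n$, then $\log\mathcal D_n(1/f)=-2n\langle\psi\rangle+I(\psi)$. This is the strong Szegő theorem, which is exact for such weights [15].
- **(F3)** Composing $\psi$ with a 1-Lipschitz function does not increase $I(\psi)$. Indeed, $I(\psi)$ is a constant multiple of $\iint|\psi(\omega)-\psi(\omega')|^2|e^{\mathrm i\omega}-e^{\mathrm i\omega'}|^{-2}\,d\omega\,d\omega'$.
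- **(F4)** If a real trigonometric polynomial of degree at most $n$ has modulus at most one outside a set of measure $\ell\le1/4$, then its modulus is at most $e^{8\pi n\ell}$ everywhere. This is the Remez inequality [16, Sec. 5.1].

## III. Conditioning Under Structured Perturbations

### A. The Model and the Scaling Problem

*Definition 1:* A *rank-one structure* is a linear map
$$E(z)=U\operatorname{diag}(Fz)V^*,\qquad z\in\mathbb C^p, \tag{3}$$
where $F$ is unitary, and $U\in\mathbb C^{m\times p}$ and $V\in\mathbb C^{n\times p}$ have full row rank and norm at most one. Their columns are denoted by $u_j$ and $v_j$. Note that $\|E(z)\|\le\|Fz\|_\infty\le\|z\|$.

The Toeplitz structure is of this form. Take $p=m+n-1$, $\omega_j=2\pi j/p$, and
$$U_{kj}=\frac{e^{\mathrm ik\omega_j}}{\sqrt p},\qquad V_{lj}=\frac{e^{\mathrm il\omega_j}}{\sqrt p},\qquad F_{jt}=\frac{e^{-\mathrm it\omega_j}}{\sqrt p} \tag{4}$$
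for $0\le k<m$, $0\le l<n$ and $-n<t<m$. Then $E(z)_{kl}=z_{k-l}/\sqrt p$. Reversing the columns gives the Hankel structure, for which the singular value bounds below are the same.

*Definition 2:* For $0<\delta\le1$, a *noise of level* $\delta$ is a random vector $\theta\in\mathbb R^p$ with independent coordinates, each having density at most $1/\delta$ and second moment at most one.

Examples are $N(0,\delta^2I)$ and the uniform law on $[-\delta/2,\delta/2]^p$. In this normalization, (2) suggests that $\sigma_{\min}(A_0+E(\theta))$ is at least of order $\delta$.

*Definition 3:* For a positive diagonal matrix $D$, put
$$G=VDV^*,\qquad H=UD^{-1}U^*.$$
Let $a_1\le\dots\le a_n$ be the eigenvalues of $G$ and $b_1\ge\dots\ge b_m$ those of $H$, with orthonormal eigenvectors $g_i$ and $h_j$. The scaling $D$ is $\delta$-*feasible* if
$$\delta^2a_{i+1}b_i\le1,\qquad 1\le i<n. \tag{5}$$
Its *value* is $\delta\sqrt{a_1b_n}$. The infimum of the values of all $\delta$-feasible scalings is denoted by $\Phi(\delta)$.

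The choice $D=I$ shows that $\Phi(\delta)\le\delta$. Decreasing $\delta$ enlarges the feasible set, so
$$\Phi(\delta/Q)\le\Phi(\delta)/Q\qquad\text{for }Q\ge1. \tag{6}$$

### B. The General Characterization

*Theorem 3.1:* Let $E$ be a rank-one structure and let $0<\delta\le1$.

(a) For every $\varphi>\Phi(\delta)$ there is $A_0\in\mathbb C^{m\times n}$ of norm one such that $\sigma_{\min}(A_0+E(z))\le\varphi$ for all $z\in\mathbb C^p$ with $\|Fz\|_\infty\le\delta/2$.

(b) Let $\|A_0\|\le1$, let $\theta$ be a noise of level $\delta$, and put $Q=(p/\tau)^C$ for $0<\tau<1$. With probability at least $1-\tau$,
$$\sigma_{\min}(A_0+E(\theta+z))\ge\Phi(\delta/Q)\quad\text{for all }\|z\|\le\delta/Q. \tag{7}$$

*Proof:* See Section V.

*Remark 1:* In the worst case over $A_0$, and up to a polynomial change in the noise level, random noise is as effective as the best perturbation chosen with knowledge of $A_0$.

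### C. The Toeplitz Law

For $\Lambda>0$ define
$$K(\Lambda)=\begin{cases}\Lambda+\sqrt{n\Lambda}, & m=n,\\[4pt] \Lambda+\dfrac{\Lambda}{\log(m/n)}\log\Big(1+\dfrac{m-n}{\sqrt{n\Lambda}}\Big), & m>n.\end{cases} \tag{8}$$

*Theorem 3.2:* Let $E$ be the Toeplitz structure (4).

(a) Suppose that $0<\delta\le1/2$ and $\delta\le\max\{1/m,(n/m)^2\}$. There is a real $A_0$ of norm one such that
$$\sigma_{\min}(A_0+E(z))\le\exp\big(-cK(\log\tfrac1\delta)\big)\quad\text{whenever }\|Fz\|_\infty\le\delta/2. \tag{9}$$

(b) Let $\|A_0\|\le1$, let $\theta$ be a noise of level $\delta\in(0,1]$, and let $0<\tau<1$. With probability at least $1-\tau$,
$$\sigma_{\min}(A_0+E(\theta+z))\ge\exp\big(-CK(\log\tfrac m{\tau\delta})\big)\quad\text{for all }\|z\|\le\delta(\tau/m)^C. \tag{10}$$

(c) Let $n\to\infty$ with $m/n\to\gamma\in(1,\infty)$ and $\tau=1/m$. Suppose that $\log n\ll\log(1/\delta)\le n^{o(1)}$. Then the right-hand sides of both (9) and (10) can be replaced by
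$$\delta^{(1+o(1))\log n/\log\gamma}.$$

*Proof:* See Section VI and Appendix C.

*Remark 2:* For $\delta\le1/m$ and $\tau=1/m$, the exponents in (9) and (10) agree up to absolute constants. Both bounds apply, for instance, when the coordinates of $\theta$ are uniform on $[-\delta/(2\sqrt p),\delta/(2\sqrt p)]$. Table I lists three regimes.

**TABLE I.** Worst-case smallest singular value under Toeplitz noise, $\delta=1/m$

| Shape | Worst-case $\sigma_{\min}$ |
|---|---|
| $0\le m-n\le\sqrt{n\log n}$ | $\exp(-\Theta(\sqrt{n\log n}))$ |
| $m=\gamma n$, fixed $\gamma>1$ | $\exp(-\Theta(\log^2n))$ |
| $m=n^{1+\beta}$, fixed $\beta>0$ | $n^{-\Theta(1)}$ |

## IV. Illustrative Examples

For unstructured errors, take $p=mn$, $u_{(k,l)}=e_k/\sqrt n$ and $v_{(k,l)}=e_l/\sqrt m$. The eigenvalues of $G$ are the column means of the array $(d_{kl})$, and those of $H$ are the row means of $(1/d_{kl})$. Every row meets every column, so $a_1b_n\ge1/(mn)$ and $\Phi(\delta)\ge\delta/\sqrt{mn}$. Theorem 3.1 recovers the polynomial regularization of [2], with a worse polynomial.

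For square diagonal or circulant errors, $U=V$ is unitary, so $a_i=1/b_i$. Condition (5) becomes $b_{i+1}\ge\delta^2b_i$, and $\Phi(\delta)=\delta^n$. The worst matrix is a Jordan block in the basis that diagonalizes the errors.

The following informal picture, which is not used in the proofs, explains Theorem 3.2(c). A Toeplitz error approximately preserves frequency bands. A band holding $j$ input dimensions holds about $\gamma j$ output dimensions, and $A_0$ can cancel the error there with an input from a band $\gamma$ times wider. Each cancellation multiplies the residual by $\delta$, and there is room for about $\log n/\log\gamma$ of them. When $m=n$, the chain is limited only by leakage between bands.

## V. Singular Values and Diagonal Scalings

For positive definite $G$ and $H$, write
$$\|x\|_{\rm in}^2=x^*Gx,\qquad\|y\|_{\rm out}^2=y^*H^{-1}y.$$
For the matrices of Definition 3,
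$$\|x\|_{\rm in}^2=\sum_jd_j|v_j^*x|^2,\qquad\|y\|_{\rm out}^2=\min_{U\xi=y}\sum_jd_j|\xi_j|^2. \tag{11}$$
Consequently,
$$\|E(z)x\|_{\rm out}\le\|Fz\|_\infty\|x\|_{\rm in}. \tag{12}$$

### A. From a Scaling to an Ill-Conditioned Matrix

*Lemma 5.1:* Let $G,H$ be positive definite matrices whose eigenvalues satisfy (5). For $0\le\varepsilon\le1$ put
$$A_0=\sum_{i<n}h_ig_{i+1}^*+\varepsilon h_ng_1^*. \tag{13}$$
If a matrix $T$ satisfies $\|Tx\|_{\rm out}\le(\delta/2)\|x\|_{\rm in}$ for all $x$, then there is a vector $x_T$ with
$$g_1^*x_T=1,\qquad\|(A_0+T)x_T-\varepsilon h_n\|\le\delta\sqrt{a_1b_n}.$$

*Proof:* Let $R=\sum_{i<n}g_{i+1}h_i^*$. By (5), $\|Ry\|_{\rm in}\le\delta^{-1}\|y\|_{\rm out}$, so $RT$ has operator norm at most $1/2$ for $\|\cdot\|_{\rm in}$. The equation $x_T=g_1-RTx_T$ therefore has a solution with $\|x_T\|_{\rm in}\le2\sqrt{a_1}$, and $g_1^*x_T=1$.

The product $A_0R$ is the orthogonal projector onto the span of $h_1,\dots,h_{n-1}$. Hence
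$$\|(A_0+T)x_T-\varepsilon h_n\|=\|(I-A_0R)Tx_T\|\le\sqrt{b_n}\,\|Tx_T\|_{\rm out}\le\delta\sqrt{a_1b_n}.\qquad∎$$

Since $\|x_T\|\ge1$, Theorem 3.1(a) follows from (12) and the case $\varepsilon=0$.

### B. From Random Noise to a Scaling

We need two lemmas. The first says that a polynomial is nearly constant on a complex ball around a random real point.

*Lemma 5.2:* Let $P$ be a vector-valued polynomial on $\mathbb C^p$ of degree at most $n$, and let $\theta$ be a noise of level $\delta$. With probability at least $1-\tau$,
$$\|P(\theta+z)-P(\theta)\|\le\tfrac14\|P(\theta)\|\quad\text{for all }z\in\mathbb C^p\text{ with }\|z\|\le\frac{\tau\delta}{80n^4p^{3/2}}.$$

*Proof:* See Appendix A.

*Lemma 5.3:* Let $L_j,L_j'$, $0\le j\le p$, be linear maps from a finite-dimensional complex space into Euclidean spaces. Suppose that no nonzero $\zeta$ satisfies $\|L_j\zeta\|\le\|L_j'\zeta\|$ for all $j$. Then, with $\kappa=4(p+1)$, there are $d_j>0$ such that
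$$\sum_jd_j\|L_j'\zeta\|^2\le\kappa^2\sum_jd_j\|L_j\zeta\|^2\quad\text{for all }\zeta.$$

*Proof:* See Appendix B.

*Proof of Theorem 3.1(b):* We may assume that $A_0$ has full column rank. Otherwise, approximate it by full-rank matrices of norm at most one. With probability at least $1-\tau$, (7) holds for infinitely many of them, and it passes to the limit.

Write $A=A_0+E(\theta)$ and $A_z=A+E(z)$. Almost surely $A$ has full column rank. Let $\Pi$ be the orthogonal projector onto its range, and put $\sigma=\sigma_{\min}(A)$ and $s=1/\|A^\dagger\|_F$. Then $\sigma\le\sqrt n\,s$.

*1) Stability of the range and the pseudoinverse:* Apply Lemma 5.2, with $\tau/3$ in place of $\tau$, to the vector $P_1$ of all $n\times n$ minors of $A_0+E(\cdot)$ and to the vector $P_2$ of all $(n-1)\times(n-1)$ minors. Put
$$\eta=\frac{\tau\delta}{240n^4p^2},\qquad B=1+\sqrt{3p/\tau}.$$
With probability at least $1-\tau$, both conclusions hold for $\|z\|\le\eta\sqrt p$, and $\|A\|\le B$ by Markov's inequality. Fix such a $\theta$.

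By the Cauchy–Binet formula, $\|A_z^\dagger\|_F=\|P_2(\theta+z)\|/\|P_1(\theta+z)\|$. The product of the cosines of the principal angles between the ranges of $A$ and $A_z$ is the modulus of the normalized inner product of $P_1(\theta)$ and $P_1(\theta+z)$, which is at least $3/5$. Thus, for $\|z\|\le\eta\sqrt p$ and all $x$,
$$\|A_zx\|\ge\tfrac35s\|x\|,\qquad\|\Pi A_zx\|\ge\tfrac35\|A_zx\|. \tag{14}$$

*2) Construction of the scaling:* For $(x,\xi)\in\mathbb C^n\times\mathbb C^p$ put $r=Ax+U\xi$. Suppose that this pair is nonzero and $|\xi_j|\le\eta|v_j^*x|$ for all $j$. Then $x\ne0$ and $r=A_zx$ for some $\|z\|\le\eta\sqrt p$. By (14),
$$s^2\|x\|^2+\|r\|^2<16\|\Pi r\|^2.$$
Lemma 5.3 therefore applies to the maps $L_j=\xi_j$ and $L_j'=\eta v_j^*x$ for $j\ge1$, together with $L_0=4\Pi r$ and $L_0'=(sx,r)$. Normalize $d_0=1$ and let $D=\operatorname{diag}(d_1,\dots,d_p)$. For all $(x,\xi)$,
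$$s^2\|x\|^2+\|r\|^2+\eta^2\|x\|_{\rm in}^2\le\kappa^2\Big(\sum_{j\ge1}d_j|\xi_j|^2+16\|\Pi r\|^2\Big). \tag{15}$$

Taking $\xi=0$ gives $\eta\|x\|_{\rm in}\le4\kappa\|Ax\|$. If $x^\circ$ is a unit right singular vector of $A$ for $\sigma$, it follows that
$$\eta\sqrt{a_1}\le\eta\|x^\circ\|_{\rm in}\le4\kappa\sigma,\qquad\eta\sqrt{a_n}\le4\kappa B. \tag{16}$$
Next, for $y\in\mathbb C^m$ take $x=A^\dagger y$, and let $-\xi$ be the minimizer in (11). Then $r=-(I-\Pi)y$ and $\Pi r=0$, so
$$\max\big\{s\|A^\dagger y\|,\ \|(I-\Pi)y\|,\ \eta\|A^\dagger y\|_{\rm in}\big\}\le\kappa\|y\|_{\rm out}. \tag{17}$$

*3) Feasibility:* Suppose that $\sqrt{b_i}>4\sqrt n\,\kappa$. Let $y\ne0$ lie in the span of $h_1,\dots,h_i$, so that $\|y\|_{\rm out}\le\|y\|/\sqrt{b_i}$. Put $x=A^\dagger y$, and let $x'$ be the component of $x$ orthogonal to $x^\circ$. By (17), $\sigma\|x\|\le\sqrt n\,\kappa\|y\|/\sqrt{b_i}$, and
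$$\|Ax'-y\|\le\sigma\|x\|+\|(I-\Pi)y\|\le\tfrac12\|y\|.$$
Hence $\|y\|\le2B\|x'\|\le2B\|x\|$. The vectors $x'$ thus form an $i$-dimensional subspace orthogonal to $x^\circ$. In particular, $i<n$.

By (16) and (17),
$$\eta\|x'\|_{\rm in}\le\eta\|x\|_{\rm in}+4\kappa\sigma\|x\|\le\frac{10\sqrt n\,\kappa^2B}{\sqrt{b_i}}\|x'\|,\qquad\eta\|x^\circ\|_{\rm in}\le\frac{8\sqrt n\,\kappa^2B}{\sqrt{b_i}}.$$
Apply the Courant–Fischer principle to the sum of this subspace and the line through $x^\circ$. With $Q_1=16\sqrt n\,\kappa^2B$, it gives
$$\eta\sqrt{a_{i+1}b_i}\le Q_1.$$
If instead $\sqrt{b_i}\le4\sqrt n\,\kappa$ and $i<n$, the same inequality follows from the bound on $a_n$ in (16). Therefore $D$ is $(\eta/Q_1)$-feasible. We have also shown that $\sqrt{b_n}\le4\sqrt n\,\kappa$.

*4) The value:* By (16),
$$\Phi(\eta/Q_1)\le\frac{\eta}{Q_1}\sqrt{a_1b_n}\le\frac{16\sqrt n\,\kappa^2\sigma}{Q_1}\le\sigma.$$
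Finally, (14) gives $\sigma_{\min}(A_z)\ge\sigma/(2\sqrt n)$. The factor $2\sqrt n$ is absorbed by (6), which proves (7). ∎

## VI. Solving the Scaling Problem for Toeplitz Errors

In this section $\gamma=m/n$ and $\lambda=\log\gamma$.

### A. An Explicit Scaling

*Lemma 6.1:* Let $k$ be an integer with $1\le k\le n/12$, and let $0<\zeta\le1/2$. Put $q(\omega)=|1-(1-\zeta)e^{\mathrm i\omega}|$ and $d_j=q(\omega_j)^{2k}$. If
$$k\lambda+\frac{19k^2}{n\zeta}\le\log\frac1\delta, \tag{18}$$
then this scaling is $\delta$-feasible for (4), the matrices $G,H$ are real, and its value is at most
$$\delta\big(\gamma(\zeta+10k/n)\big)^k. \tag{19}$$
The same conclusions hold if $G$ and $H$ are replaced by the $n\times n$ and $m\times m$ Toeplitz matrices with symbols $q^{2k}$ and $q^{-2k}$.

*Proof:* The matrices are real because $q$ is even. We compare them with circulants.

The function $q^{2k}$ is a trigonometric polynomial of degree $k$. In both versions, $G$ differs from the circulant with eigenvalues $q(2\pi l/n)^{2k}$ only in two $k\times k$ corners. The difference has rank at most $2k$.

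The Fourier coefficients of $q^{-2k}$ are $c_t=(1-\zeta)^{|t|}P(|t|)$ for $t\ne0$, where $P$ is a polynomial of degree less than $k$. On the diagonal $t$, the entry of $H$ is $\sum_lc_{t+lp}$ in the first version and $c_t$ in the second. The corresponding entry of the circulant with eigenvalues $q(2\pi l/m)^{-2k}$ is $\sum_lc_{t+lm}$. For $|t|<m$ the difference has the form $(1-\zeta)^tP_+(t)+(1-\zeta)^{-t}P_-(t)$ with $\deg P_\pm<k$. It too has rank at most $2k$.

The function $q$ increases on $[0,\pi]$. Let $\bar q$ agree with it there and be constant to the left of $0$ and to the right of $\pi$. Eigenvalue interlacing, together with $\|G\|\le\max q^{2k}$ and $\|H\|\le\max q^{-2k}$, gives
$$\sqrt{a_i}\le\bar q\Big(\frac{\pi(i+2k)}n\Big)^k,\qquad\sqrt{b_i}\le\bar q\Big(\frac{\pi(i-2k-1)}m\Big)^{-k}. \tag{20}$$
The function $\bar q$ is 1-Lipschitz and at least $\zeta$. Since $q^2=\zeta^2+4(1-\zeta)\sin^2(\omega/2)$, it also satisfies $\bar q(\gamma\omega)\le\gamma\bar q(\omega)$. With $\omega=\pi(i-2k-1)/m$, we obtain
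$$(a_{i+1}b_i)^{1/(2k)}\le\frac{\bar q(\gamma\omega+19k/n)}{\bar q(\omega)}\le\gamma+\frac{19k}{n\zeta}\le\gamma\exp\frac{19k}{n\zeta}.$$
Thus (18) implies (5). The bound (19) follows from (20), because $\bar q(3\pi k/n)\le\zeta+10k/n$ and $\bar q(3\pi/(4\gamma))\ge1/\gamma$. ∎

### B. A Bound for Every Scaling

The next lemma holds for any rank-one structure.

*Lemma 6.2:* For each $\delta$-feasible scaling there are numbers $t_1\ge\dots\ge t_n=\dots=t_m=0$ such that its value is at least $e^{-t_1}$ and
$$\sum_k|v_k^*g_i|\,|u_k^*h_j|\le\delta^{-1}e^{t_j-t_i},\qquad i\le n,\ j\le m. \tag{21}$$

*Proof:* Multiply $D$ by a constant so that $b_n=1$. For $i<n$ put $t_i=\max\{0,-\log(\delta\sqrt{a_i})\}$. The value is then at least $e^{-t_1}$, and (5) gives $\sqrt{b_j}\le e^{t_j}$ for all $j$. By the Cauchy–Schwarz inequality, the sum in (21) is at most $\min\{1,\sqrt{a_ib_j}\}$. Use the first bound if $t_i=0$ and the second otherwise. ∎

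For the Toeplitz structure, define
$$X_i(\omega)=\sum_l(g_i)_le^{-\mathrm il\omega},\qquad Y_j(\omega)=\sum_l(h_j)_le^{-\mathrm il\omega}.$$
The sum in (21) is the average of $|X_iY_j|$ over the grid $\{\omega_k\}$. It bounds each of the $p$ coefficients of $X_iY_j$. Hence, with $L=\log((2m)^3/\delta)$,
$$|X_i(\omega)Y_j(\omega)|\le(2m)^{-2}e^{L+t_j-t_i}\quad\text{for all }i,j,\omega. \tag{22}$$
The following uncertainty principle limits the range of the numbers $t_i$.

*Theorem 6.3:* Let $\{X_i\}$ and $\{Y_j\}$ be orthonormal bases of the polynomials in $e^{-\mathrm i\omega}$ of degree less than $n$ and less than $m$, respectively. Suppose that (22) holds with $L\ge1$ and $t_1\ge\dots\ge t_n=\dots=t_m=0$. Then:

(a) $t_1-t_j\le C(L+\sqrt{Lj})$ for $j\le n/2+1$.

(b) If $m=n$, then $t_1\le C(L+\sqrt{Ln})$.

(c) If $m>n$, then $t_j\le\dfrac{L}{\lambda}\log\dfrac nj+\dfrac{4Lm}{m-n}$ for $j\le n$.

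*Proof:* For $t\ge0$ let $N(t)=\#\{i:t_i>t\}$ and $S(t)=\sum_i(t_i-t)_+$. Note that
$$S(t)-S(t+L)\le LN(t). \tag{23}$$
Define
$$f=1+\sum_{i\le n}e^{2(t_i-t-L)}|X_i|^2,\qquad\psi=\tfrac12\log f,\qquad\mu=\frac1{16m^3}.$$
By (22),
$$\langle|Y_j|^2(f-1)\rangle\le\mu e^{2(t_j-t)}. \tag{24}$$
By the definition of $f$, we also have $\langle|X_i|^2/f\rangle\le e^{-2(t_i-t-L)_+}$.

A Toeplitz determinant is the weighted Gram determinant of any orthonormal basis. Hadamard's inequality therefore gives
$$\log\mathcal D_m(f)\le2S(t)+m\mu,\qquad\log\mathcal D_n(1/f)\le-2S(t+L).$$
Apply (F1) to the first bound and (F2) to the second. Eliminating $\langle\psi\rangle$ yields
$$2S(t+L)+I(\psi)\le\frac{2S(t)}\gamma+n\mu. \tag{25}$$

*Part (c):* Put $\epsilon=1-1/\gamma\ge1/m$. At $t=0$, (23) and (25) give $S(0)\le2nL/\epsilon$. Iterating (25) gives $S(rL)\le\gamma^{-r}S(0)+1/2$ for integers $r\ge0$. Take $r=\lceil\log(n/j)/\lambda\rceil$. Since $j(t_j-rL)\le S(rL)$, we get $t_j\le rL+2L/\epsilon+1/2$, which implies (c).

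*Part (a):* We first estimate two level sets of $\psi$. The function $\sum_{l\le i}|X_l|^2$ has mean $i$ and is at most $n$. It is therefore at least $1/2$ on a set of measure at least $i/(2n)$, so
$$|\{\psi\ge t_i-t-L-1\}|\ge\frac i{2n}. \tag{26}$$
On $\{\psi>1\}$ we have $f-1>1$. Integrate the identity $\sum_j|Y_j|^2=m$ over this set, using (24) when $t_j\le t$ and $\langle|Y_j|^2\rangle=1$ otherwise. This gives
$$|\{\psi>1\}|\le\frac{N(t)+1/4}n. \tag{27}$$

If $j\le n/4$, take $t=t_j$. By (27) and (F4), $\max\psi\le1+4\pi j$. Then (26) with $i=1$ gives
$$t_1-t_j\le L+2+4\pi j. \tag{28}$$

Next let $i<i'\le\min\{2i,n/2+1\}$, take $t=t_{i'}$, and suppose that $s=t_i-t_{i'}-L-2$ is positive. The function $\chi=\min\{(\psi-1)_+,s\}$ equals $s$ on a set of measure at least $\ell_1=i/(2n)$. It vanishes outside a set of measure at most $\ell_0=\min\{2i/n,5/8\}$. Since $\langle\chi\rangle^2\le\ell_0\langle\chi^2\rangle$, its variance is at least $(1-\ell_0)\ell_1s^2$.

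On the other hand, $|\hat\chi_k|\le s\ell_0$. Splitting Parseval's sum at any $R>0$ bounds the variance by $2Rs^2\ell_0^2+I(\chi)/(2R)$. The minimum over $R$ is $2s\ell_0\sqrt{I(\chi)}$. Together with (F3), this gives
$$I(\psi)\ge I(\chi)\ge(3s/64)^2.$$
But (23) and (25) give $I(\psi)\le4Li+1$. Hence, whatever the sign of $s$,
$$t_i-t_{i'}\le L+2+C\sqrt{Li}. \tag{29}$$

Now fix $j\le n/2+1$ and let $j_0=\max\{1,\min\{\lfloor L\rfloor,\lfloor n/4\rfloor,j\}\}$. By (28), $t_1-t_{j_0}\le CL$. Pass from $j_0$ to $j$ by steps $i\mapsto\min\{2i,j\}$, and apply (29) to each. If $j_0=\lfloor L\rfloor$, each step costs at most $C\sqrt{Li}$, and the geometric sum is at most $C\sqrt{Lj}$. Otherwise there are at most three steps. This proves (a).

*Part (b):* When $m=n$, the hypotheses also hold for $X_i'=Y_{n+1-i}$, $Y_i'=X_{n+1-i}$ and $t_i'=t_1-t_{n+1-i}$. Take $j=\lfloor n/2\rfloor+1$. Part (a) for the new system bounds $t_{n+1-j}$, which is at least $t_j$. Part (a) for the original system bounds $t_1-t_j$. Adding the two bounds proves (b). ∎

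Theorem 3.2 follows from Lemma 6.1 and Theorem 6.3 by the choices of parameters in Appendix C.

## VII. Applications

### A. Least Squares With Bounded Toeplitz Corrections

Let $A=A_0+E(\theta)$ with the structure (4), and let $y=A_0x_0+w$. With identity weighting and corrections confined to the matrix, the SLS-BDU estimate has the form
$$\hat x=(A+E(\alpha))^\dagger y,\qquad\|\alpha\|\le\rho, \tag{30}$$
where $\alpha$ depends on the data [1, (19)]. Ordinary least squares is the case $\rho=0$. The next result holds for every rule of choosing $\alpha$.

*Theorem 7.1:*

(a) Under the assumptions of Theorem 3.2(b), let $\rho\le\delta(\tau/m)^C$. With probability at least $1-\tau$, $\|\hat x\|\le\exp\big(CK(\log\frac m{\tau\delta})\big)\|y\|$ for all $y$.

(b) Let $\delta$ be as in Theorem 3.2(a), let $\varphi$ be the right-hand side of (9), and suppose that $2\varphi/\delta\le\varepsilon\le1$. There are a real $A_0$ with singular values $1,\dots,1,\varepsilon$ and a real unit vector $h$ such that, whenever $\|\theta\|+\rho\le\delta/2$,
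$$\sigma_{\min}(A)\le\Big(1+\frac\delta2\Big)\sigma_{\min}(A_0),\qquad\|\hat x-x_0\|\ge\frac{|h^Tw|-3\delta\|y\|}\varepsilon. \tag{31}$$

*Proof:* Part (a) follows from (10). For (b), take $A_0$ from (13), using the real scaling of value at most $\varphi$ found in Appendix C, and put $h=h_n$. The first inequality follows from Lemma 5.1.

Let $T=E(\theta+\alpha)$, $Z=[g_2,\dots,g_n,x_T/\varepsilon]$ and $W=[h_1,\dots,h_n]$. Then $Z$ is invertible, and
$$(A_0+T)Z=W+\Delta,\qquad\|\Delta\|\le\delta/2+\varphi/\varepsilon\le\delta\le1/2.$$
Thus $\hat x=Z\xi$, where $\xi=(W+\Delta)^\dagger y$ and $\|\xi\|\le2\|y\|$. The residual $r=y-(W+\Delta)\xi$ has norm at most $\|y\|$ and satisfies $(W+\Delta)^*r=0$. Hence
$$\|W^*y-\xi\|=\|W^*\Delta\xi-\Delta^*r\|\le3\delta\|y\|.$$
The last coordinate of $\xi$ is $\varepsilon g_1^T\hat x$, and that of $W^*y$ is $\varepsilon g_1^Tx_0+h^Tw$. This proves (31). ∎

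*Remark 3:* Take $\delta=1/m$, $\|x_0\|\le1$, $w\sim N(0,I/m)$ and $\varepsilon=2\varphi/\delta$. With probability tending to one, the error in (31) is at least $\exp(c\sqrt{n\log n})$ for $m=n+1$ and at least $\exp(c\log^2n)$ for $m=2n$. Here the noise may exceed $\sigma_{\min}(A_0)$ by a superpolynomial factor without even doubling it. So (2) does not imply the gap anticipated in [1, Remark 2] for general $A_0$.

### B. Perturbations of Constant Size and Eigenvectors

Every square matrix of norm one is within any fixed distance of a matrix whose eigenvector condition number is $O(n^{3/2})$ [17]. This fails if the perturbation must be Toeplitz.

*Corollary 7.2:* For all large $n$ there is a real $n\times n$ matrix $A_0$ of norm one with the following property. For every complex Toeplitz $T$ with $\|T\|\le c$, we have $\sigma_{\min}(A_0+T)\le e^{-c\sqrt n}$, and every matrix that diagonalizes $A_0+T$ has condition number at least $e^{c\sqrt n}$.

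*Proof:* Every square Toeplitz matrix $T$ has a symbol $f$ with $\|f\|_\infty\le C\|T\|$ [18]. Use the second version of $G,H$ in Lemma 6.1, with $\delta=1/2$ and the parameters of Appendix C. The Cauchy–Schwarz inequality gives
$$|y^*Tx|\le\|f\|_\infty(x^*Gx)^{1/2}(y^*Hy)^{1/2}.$$
Equivalently, $\|Tx\|_{\rm out}\le\|f\|_\infty\|x\|_{\rm in}$. Lemma 5.1 with $\varepsilon=0$ then gives an absolute $c_0>0$ such that $\sigma_{\min}(A_0+T)\le e^{-c_0\sqrt n}$ whenever $\|T\|\le c_0$.

Now let $\|T\|\le c_0/2$. By comparing areas, some $z\in\mathbb C$ with $|z|\le c_0/2$ lies at distance at least $c_0/(4\sqrt n)$ from the spectrum of $A_0+T$. If a diagonalizing matrix has condition number $\kappa_0$, then $\sigma_{\min}(A_0+T-zI)\ge c_0/(4\sqrt n\,\kappa_0)$. Since $T-zI$ is Toeplitz, the left side is at most $e^{-c_0\sqrt n}$. Take $c=c_0/2$. ∎

### C. Circulant Plus Diagonal Noise

Circulant noise and diagonal noise each have $\Phi(\delta)=\delta^n$. Their sum behaves very differently. Let $m=n$, let $\mathcal F$ be the unitary Fourier matrix, and take $U=V=[I,\ \mathcal F]/\sqrt2$ and $F=\operatorname{diag}(I,\mathcal F^*)$. For real $z\in\mathbb R^{2n}$, $E(z)$ is a real diagonal matrix plus a real circulant.

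*Theorem 7.3:* For this structure and $0<\delta\le1$,
$$\Phi(\delta)\ge\Big(\frac\delta{2n^{11}}\Big)^{2\lceil\log_2\log_2n\rceil+1}.$$
Consequently, if $n\ge16$, $\|A_0\|\le1$ and $\theta$ is a noise of level $\delta$, then $\sigma_{\min}(A_0+E(\theta))\ge(\delta/n)^{C\log\log n}$ with probability at least $1-1/n$.

*Proof:* Take a feasible scaling and the numbers $t_i$ of Lemma 6.2, and put $L=\log(2n^{11}/\delta)$. For $0<t\le t_1$, the fraction $\beta(t)=\#\{i:t_i\ge t\}/n$ lies in $[1/n,1-1/n]$.

Fix $L<t\le t_1$, and write $\beta=\beta(t)$ and $\beta'=\beta(t-L)$. Let $P$ project onto the span of the $g_i$ with $t_i\ge t$, and let $P'$ project onto the span of the $h_j$ with $t_j<t-L$. By (21), $P_{kk}P'_{kk}\le n^{-20}$ in both the standard and the Fourier basis.

In these two bases, let $\Pi_1$ and $\Pi_2$ project onto the coordinates where $P_{kk}>n^{-10}$, and let their ranks be $n\ell_1$ and $n\ell_2$. Both $\|(I-\Pi_r)P\|_F$ and $\|\Pi_rP'\|_F$ are at most $n^{-9/2}$. All entries of $\mathcal F$ have modulus $n^{-1/2}$, so
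$$\sqrt{n\beta}=\|P\|_F\le\|\Pi_1\Pi_2\|_F+2n^{-9/2}=\sqrt{n\ell_1\ell_2}+2n^{-9/2}.$$
In the same way, $\sqrt{n(1-\beta')}\le\sqrt{n(1-\ell_1)(1-\ell_2)}+2n^{-9/2}$. Adding and applying the Cauchy–Schwarz inequality gives
$$\sqrt\beta+\sqrt{1-\beta'}\le1+4n^{-5}.$$
Since $\sqrt v-v\ge1/(4n)\ge4n^{-5}$ for $v\in[1/n,1-1/n]$, we conclude that
$$\beta'\ge\sqrt\beta,\qquad1-\beta'\le(1-\beta)^2.$$

Put $r=\lceil\log_2\log_2n\rceil$, and suppose that $t_1>(2r+1)L$. Starting at $t_1$ and descending in steps of length $L$, we reach $\beta\ge1/2$ after $r$ steps and $1-\beta<1/n$ after $r+1$ more. This is impossible, so $t_1\le(2r+1)L$. The last assertion follows from Theorem 3.1(b). ∎

## VIII. Conclusion

For rank-one structures and independent errors with bounded density and variance, the worst-case regularizing effect of noise is determined by a diagonal scaling problem, up to a polynomial change in the noise level. For Toeplitz errors of level at most $1/m$, this problem was solved for every aspect ratio, up to absolute constants in the exponent. The effect can be far weaker than the second-moment identity (2) suggests, and small structured corrections do not compensate for it. Circulant plus diagonal noise has essentially the same number of parameters and regularizes square matrices almost polynomially. The sharp constant for square Toeplitz errors remains open, as does the gap between $\sqrt n$ and $\sqrt{n\log n}$ at a constant noise level.

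## Appendix A: Proof of Lemma 5.2

First let $P$ be a nonzero vector polynomial of degree at most $n$ in one real variable. The real polynomial $\|P(t)\|^2$ has at most $2n$ complex zeros. Outside a set of length $4n\varrho$, the point $t$ is at distance at least $\varrho$ from all of them. For such $t$ and real $t'$ with $|t'-t|\le\varrho/(2n)$, factoring gives $\|P(t')\|^2\le e\|P(t)\|^2$.

Bernstein's inequality at the midpoint of this interval, applied to each real linear functional of $P$, yields $\|P'(t)\|\le4n^2\varrho^{-1}\|P(t)\|$. Therefore the set where $\|P'\|>R\|P\|$ has length at most $16n^3/R$. This also holds trivially for $P=0$.

Now let $P$ be a polynomial on $\mathbb C^p$. Regard the array $\nabla^kP$ of all its ordered partial derivatives of order $k$ as one vector polynomial. Apply the one-variable bound to each $\nabla^kP$, $0\le k<n$, in each coordinate, conditionally on the other coordinates. With $R=16n^4p/(\tau\delta)$, a union bound shows that with probability at least $1-\tau$,
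$$\|\nabla^{k+1}P(\theta)\|\le\sqrt p\,R\,\|\nabla^kP(\theta)\|,\qquad0\le k<n.$$
Taylor's formula then gives, for complex $z$,
$$\|P(\theta+z)-P(\theta)\|\le\big(e^{\sqrt pR\|z\|}-1\big)\|P(\theta)\|.$$
For $\|z\|\le1/(5\sqrt pR)$, the factor in parentheses is less than $1/4$. ∎

## Appendix B: Proof of Lemma 5.3

Put $M_j=\kappa^2L_j^*L_j-L_j'^*L_j'$. If some convex combination of the $M_j$ is positive definite, a small change makes all its weights positive, and we are done.

Otherwise, separate the convex hull of the $M_j$ from the open cone of positive definite matrices. This gives a nonzero positive semidefinite $Z$ with $\operatorname{tr}(M_jZ)\le0$ for all $j$. Let $\zeta$ be a circular complex Gaussian vector with covariance $Z$. Write $e_j=\mathbb E\|L_j\zeta\|^2$ and $e_j'=\mathbb E\|L_j'\zeta\|^2$, so that $\kappa^2e_j\le e_j'$.

By Markov's inequality, $\Pr(\|L_j\zeta\|^2>\kappa e_j)\le1/\kappa$. Diagonalizing the covariance of $L_j'\zeta$ gives $\mathbb E\exp(-t\|L_j'\zeta\|^2)\le1/(1+te_j')$ for $t>0$, and hence $\Pr(\|L_j'\zeta\|^2<e_j'/\kappa)\le e/\kappa$. Since $(p+1)(1+e)<\kappa$, some nonzero realization avoids all these events. It satisfies
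$$\|L_j\zeta\|^2\le\kappa e_j\le e_j'/\kappa\le\|L_j'\zeta\|^2\quad\text{for all }j,$$
contrary to the hypothesis. ∎

## Appendix C: Proof of Theorem 3.2

For a given $\Lambda$ write $\nu=\sqrt{n/\Lambda}$ and $J=K(\Lambda)/\Lambda$, with $\gamma=m/n$ and $\lambda=\log\gamma$ as before. Then $J=1+\log(1+(\gamma-1)\nu)/\lambda$ if $m>n$, and $J=1+\nu$ if $m=n$.

*Part (a):* Let $\Lambda=\log(1/\delta)$. By Lemma 5.1, it suffices to find a feasible scaling with real $G,H$ and value at most $e^{-\Lambda J/800}$. If $J<800$, take $D=I$.

Suppose that $J\ge800$. If $\nu\le1$, then $J\le2$, so in fact $\nu>1$. In that range $1+(\gamma-1)\nu\le\min\{\gamma^\nu,\gamma\nu\}$, which gives
$$J\le1+\nu,\qquad (J-2)\lambda\le\log\nu. \tag{32}$$
Hence $\nu\ge799$ and $\gamma^2\le\nu\le m$. Either hypothesis on $\delta$ now implies $\Lambda\ge2\lambda$. Put
$$\lambda'=\max\{\lambda,10/\nu\},\qquad k=\Big\lfloor\frac\Lambda{2\lambda'}\Big\rfloor,\qquad\zeta=\frac{38k^2}{n\Lambda}.$$
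Then $\max\{1,\Lambda/(4\lambda')\}\le k\le n/12$ and $\zeta\le1/10$, and (18) holds. By Lemma 6.1, the value is at most $\delta r^k$, where
$$r=\frac{\gamma(9.5+5\lambda')}{(\nu\lambda')^2}.$$

If $\lambda'\le\log2$, then $r\le26(\nu\lambda')^{-2}\le(\nu\lambda')^{-1/2}$. Also $J-1\le5\log(\nu\lambda')/\lambda'$. This follows from (32) when $\lambda'=10/\nu$, and from $1+(\gamma-1)\nu\le(\nu\lambda)^2$ when $\lambda'=\lambda$. The value is therefore at most $e^{-\Lambda-\Lambda(J-1)/40}$.

If $\lambda'>\log2$, then $\lambda'=\lambda$ and $r\le28\gamma/\nu^2\le1/\nu$. By (32), the value is at most $e^{-\Lambda J/4}$.

*Part (b):* Let $\Lambda=\log(m/(\tau\delta))$. Apply Theorem 3.1(b), and then Lemma 6.2 at level $\delta/Q$. It suffices to show that $t_1\le C\Lambda J$ in Theorem 6.3, where $L=\log((2m)^3Q/\delta)\le C\Lambda$. For $m=n$ this is Theorem 6.3(b). For $m>n$, put $\xi=(\gamma-1)\nu$ and distinguish three cases.

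1. Let $\gamma\le2$ and $\xi\le4$. Then $J\ge1+\nu/3$. Deleting the last $m-n$ rows cannot increase $\sigma_{\min}$, and it changes the normalization in (4) by a bounded factor. So (10) follows from the square case.

2. Let $\gamma\le2$ and $\xi>4$. Take $j=\lceil n/\xi^2\rceil$. Then $j\le\min\{n/2+1,3\Lambda/\lambda^2\}$ and $m/(m-n)\le2/\lambda$. Parts (a) and (c) of Theorem 6.3 give $t_1\le C\Lambda(1+\log\xi)/\lambda\le C\Lambda J$.

3. Let $\gamma>2$. Take $j=\min\{\lceil\Lambda\rceil,\lfloor n/2\rfloor+1\}$. Then $\log(n/j)\le\lambda+2\log(1+\xi)$ and $m/(m-n)\le2$. The same two parts give $t_1\le C\Lambda J$.

*Part (c):* Let $\Lambda=\log(1/\delta)$. In the proof of (b) we now have $L=(1+o(1))\Lambda$. Theorem 6.3(c) with $j=1$ gives $t_1\le(1+o(1))\Lambda\log n/\lambda$.

Conversely, fix $0<\epsilon<1$ and take $k=\lfloor(1-\epsilon)\Lambda/\lambda\rfloor$ and $\zeta=19k^2/(\epsilon n\Lambda)$. For large $n$, Lemma 6.1 applies and $\zeta+10k/n=n^{-1+o(1)}$. The value is at most $\exp(-(1-\epsilon-o(1))\Lambda\log n/\lambda)$. Since $\epsilon$ is arbitrary, the claim follows. ∎
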